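# Learning minimal programs by erasing: a hierarchy in every Kolmogorov numbering

Claude

*Autonomous unpublished manuscript*

**Abstract**

An erasing learner rules out hypotheses, and its answer is the least hypothesis that it never rules out. Jain, Kinber, Lange, Wiehagen and Zeugmann separated their criteria for learning minimal programs in every Kolmogorov numbering, except for one pair, whose separation they conjectured. We prove the conjecture in a stronger form. In every Kolmogorov numbering and for every $k\ge1$, learners that may leave $k+1$ correct programs unerased are more powerful than learners that may leave $k$. Whether this hierarchy exhausts the criterion without a bound depends on the numbering. We also determine exactly which separations can be witnessed by one class in all Kolmogorov numberings at once. For languages, we exhibit an indexed family that is co-learnable from informant in every class preserving hypothesis space but is not conservatively learnable from text. The last two results answer further questions of the same authors.

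## 1. Introduction

A learner may solve its task by saying what the target is not. It discards hypotheses one after another, and it succeeds if the least hypothesis that escapes describes the target. The strictest version, in which a single hypothesis escapes, is the co-learning of Freivalds, Karpinski and Smith [5]. Jain, Kinber, Lange, Wiehagen and Zeugmann [7] introduced more liberal versions and compared them for languages and for functions.

For functions, the interesting task is to find *minimal* programs. There are Gödel numberings in which this is possible for finite classes only (Freivalds [2]). Kolmogorov numberings behave better. Each of them admits an infinite learnable class (Freivalds [3]), one infinite class serves for all of them (Jain [6]), and several criteria of minimal identification are distinct in each of them (Freivalds and Jain [4]).

The closest earlier result is Theorem 24 of [7]. It concerns learners that erase everything except the minimal program (*MinAll*), learners that may leave further correct programs (*MinSuper*), and learners whose guesses increase or decrease to the minimal program (*MinIncEx*, *MinDecEx*). In every Kolmogorov numbering, the first two types are properly contained in the third, and all three are incomparable with the fourth. The separation of *MinAll* from *MinSuper* was obtained only in a specially constructed Kolmogorov numbering [7, Corollary 36], and it was conjectured to hold in all of them. Our results are the following.

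*An infinite hierarchy.* Let $\mathit{MinSuper}^k$ allow at most $k$ unerased programs. Our main result, Theorem 3, yields
$$\mathit{MinAll}_\psi=\mathit{MinSuper}^1_\psi\subset \mathit{MinSuper}^2_\psi\subset\mathit{MinSuper}^3_\psi\subset\cdots\subset \mathit{MinSuper}_\psi$$
for every Kolmogorov numbering $\psi$. The first proper inclusion proves the conjecture. Translations into $\psi$ need not even be computable.

*The top of the hierarchy.* The finite levels exhaust $\mathit{MinSuper}_\psi$ in some Kolmogorov numberings and fail to do so in others (Theorems 5 and 6).

*Common witnesses.* After Theorem 37 of [7] it is asked whether the separating classes can be chosen independently of the Kolmogorov numbering. This is impossible for the separations displayed above and possible for all the others (Theorem 7).

*Languages.* It is also asked in [7] whether $\mathit{AAllInf}\subset\mathit{CConsvTxt}$. The answer is negative (Theorem 1).

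Section 2 fixes notation. The short Section 3 treats languages and is independent of the rest. Section 4 contains the results on functions, and Section 5 closes with an open problem.

## 2. Notations

We write $\mathbb N$ for the natural numbers, $[a,b)$ for intervals in $\mathbb N$, and $\langle\cdot,\cdot\rangle$, $\langle\cdot,\cdot,\cdot\rangle$ for computable bijective codings. Proper inclusion and incomparability are denoted by $\subset$ and $\#$. The set of total recursive functions is $\mathcal R$.

Let $f[n]=(f(0),\dots,f(n-1))$. For a finite sequence $\sigma$, we write $\sigma\subseteq f$ if $f[|\sigma|]$ is defined and equals $\sigma$. Juxtaposition denotes concatenation. Functions of the form $\sigma0^\infty$ have *finite support*, and $\mathit{ZERO}=0^\infty$.

A *numbering* is a partial recursive function $\psi$ of two arguments. We put $\psi_j=\lambda x.\psi(j,x)$, and $\psi_{j,s}$ is the finite part of $\psi_j$ computed within $s$ steps. Let $\mathrm{Progs}_\psi(f)=\{j\mid\psi_j=f\}$, and let $\min_\psi(f)$ be its least element.

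A numbering $\psi$ is a *Gödel numbering* if for each numbering $\tau$ there is $h\in\mathcal R$ with $\tau_p=\psi_{h(p)}$ for all $p$. It is a *Kolmogorov numbering* if $h$ can always be chosen linearly bounded. We fix a Kolmogorov numbering $\varphi$. We also use two weaker notions (cf. [10]).

- $\psi$ has the *Kolmogorov property* if for each numbering $\tau$ there is $c\ge1$ with $\min_\psi(\tau_p)<c(p+1)$ for all $p$.
- $\psi$ is *computably bounded* if for each numbering $\tau$ there is $h\in\mathcal R$ with $\min_\psi(\tau_p)<h(p)$ for all $p$.

All Gödel numberings and all numberings with the Kolmogorov property are computably bounded.

A *machine* is an algorithm that maps finite data sequences to $\mathbb N\cup\{?\}$. It is called an inductive inference machine (IIM) if its outputs are read as guesses, and an erasing learning machine (ELM) if they are read as erased hypotheses.

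## 3. Language learning by erasing

### 3.1. Definitions

A *hypothesis space* is a total $\{0,1\}$-valued numbering $\nu$. We put $L(\nu_n)=\{x\mid\nu_n(x)=1\}$. An *indexed family* $\mathcal L$ is the collection of languages of a hypothesis space, where all languages are assumed non-empty. A space is *class comprising* for $\mathcal L$ if its languages include those of $\mathcal L$, and *class preserving* if they are exactly those of $\mathcal L$. A *text* for $L$ is an infinite sequence with range $L$. An *informant* for $L$ lists all numbers together with their membership status.

**Definition 1** (cf. [1, 7]). An IIM learns $\mathcal L$ *conservatively* with respect to $\nu$ if, on each text for each $L\in\mathcal L$, it converges to a $\nu$-index of $L$ and replaces a guess $j$ only after seeing a number outside $L(\nu_j)$. The types *CConsvTxt*, *ConsvTxt* and *AConsvTxt* require this to be possible for some class comprising, some class preserving and every class preserving space, respectively.

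**Definition 2** (cf. [7]). $\mathcal L\in\mathit{AAllInf}$ if for every class preserving space there is an ELM that, on each informant for each $L\in\mathcal L$, erases all indices but one, and this index describes $L$.

**Proposition 1** (Kummer [8]; cf. [7, Proposition 4]). *$\mathcal L\in\mathit{AAllInf}$ iff the relation $\nu_n=\nu_{n'}$ is decidable for every class preserving space $\nu$ for $\mathcal L$.*

### 3.2. Learning from informant

Selivanov [9] constructed a class of recursive functions that is not effectively discrete although equality is decidable in all its numberings. It was used in [7, Theorem 17] to show that *AAllInf* goes beyond finite learning from informant. We build a family of the same kind that also forces overgeneralization, in the manner of Angluin [1].

**Theorem 1.** $\mathit{AAllInf}\setminus\mathit{CConsvTxt}\ne\emptyset$.

**Proof.** Let $(\nu^k)_{k\in\mathbb N}$ effectively list all numberings. Let $(M^e,\chi^e)_{e\in\mathbb N}$ effectively list all pairs of a possibly partial IIM and a numbering. Put
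$$L_{e,w}=\{\langle e,w,x\rangle\mid x\in\mathbb N\},\qquad L_{e,w,y}=\{\langle e,w,x\rangle\mid x\le y\}.$$
A partial function *contradicts* a language if one of its defined values differs from that of the characteristic function. Let $(\gamma_w)_{w\in\mathbb N}$ canonically list all finite partial functions from $\mathbb N$ to $\mathbb N^3$.

For each $e$ we run a search $Q_e$. At step $s$ it looks for $w,y\le s$ with the following properties.

(a) Within $s$ steps, $M^e$ outputs a number $j$ on an initial segment of $\langle e,w,0\rangle,\dots,\langle e,w,y\rangle$, and $\chi^e_{j,s}(x)=1$ for all $x\in L_{e,w,y+1}$.

(b) If $k\le e$, $k\notin\operatorname{dom}\gamma_w$ and $n\le y$, then $\nu^k_{n,s}$ contradicts $L_{e,w,y}$.

(c) If $\gamma_w(k)=(n',w',y')$, then $\nu^k_{n',s}$ does not contradict $L_{e,w',y'}$.

When the first such pair is found, $Q_e$ *selects* $L_{e,w,y}$ and terminates. Let $\mathcal L$ consist of all $L_{e,w}$ and all selected sets. The parameters of these languages form an r.e. set, so $\mathcal L$ is an indexed family.

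*Claim A.* $\mathcal L\notin\mathit{CConsvTxt}$.

Suppose that $M^e$ learns $\mathcal L$ conservatively with respect to $\chi^e$. Choose $w$ as follows. The domain of $\gamma_w$ consists of those $k\le e$ for which some $\nu^k_{n'}$ fails to contradict some $L_{e,w',y'}$, and $\gamma_w(k)$ is such a triple $(n',w',y')$. For this $w$, condition (c) always holds, and (b) holds for each $y$ once $s$ is large. Since $M^e$ learns $L_{e,w}$, condition (a) holds for some $y$ and all large $s$.

Hence $Q_e$ selects some finite set. By (a), on a text for that set $M^e$ guesses a proper superset. Being conservative, it never replaces this guess, a contradiction.

*Claim B.* $\mathcal L\in\mathit{AAllInf}$.

Let $\nu^k$ be class preserving for $\mathcal L$. Given $n$, find the unique $e,w$ with $\langle e,w,0\rangle\in L(\nu^k_n)$. This number lies in one infinite member and at most one finite member of $\mathcal L$. By Proposition 1, it therefore suffices to decide whether $L(\nu^k_n)$ is finite.

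*Case 1: $e<k$.* The sets selected by $Q_0,\dots,Q_{k-1}$ can be stored in a finite table. One membership test then decides the question.

*Case 2: $e\ge k$ and $k\notin\operatorname{dom}\gamma_w$.* If $L(\nu^k_n)=L_{e,w,y}$, then $y<n$ by (b). So $L(\nu^k_n)$ is finite iff it omits $\langle e,w,n\rangle$.

*Case 3: $e\ge k$ and $\gamma_w(k)=(n',w',y')$.* Either $\nu^k_{n'}$ contradicts $L_{e,w',y'}$, or this finite set belongs to $\mathcal L$ and $Q_e$ terminates. Run $Q_e$ until it terminates or the contradiction appears. By (c), no subset of $L_{e,w}$ is selected afterwards. We now know which subset, if any, is selected, and one membership test decides the question. □

Theorems 16 and 21(2) of [7] give $\mathit{AConsvTxt}\setminus\mathit{AAllInf}\neq\emptyset$. Thus we obtain:

**Corollary 2.** *$\mathit{AAllInf}\mathbin{\#}\mathit{Lt}$ for all $\mathit{Lt}\in\{\mathit{AConsvTxt},\mathit{ConsvTxt},\mathit{CConsvTxt}\}$.*

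## 4. Function learning by erasing

### 4.1. Definitions

Machines are now total and read $f[0],f[1],\dots$ for some $f\in\mathcal R$. We ignore the output "?". This is harmless, since an IIM can repeat its latest guess. Fix a recursive list $M_0,M_1,\dots$ of total machines such that every machine is *simulated* by some $M_e$. This means that, on every $f$, $M_e$ outputs the same numbers in the same order, possibly with delays.

Let $\mathrm{Left}(M,f)$ be the set of numbers that $M$ never outputs on $f$. Similarly, $\mathrm{Left}(M,\sigma)$ is the set of numbers that $M$ outputs on no initial segment of $\sigma$.

**Definition 3** (cf. [2, 7]). An IIM *$\mathit{MinEx}_\psi$-infers* $f$ if its sequence of guesses on $f$ ends with, or converges to, $\min_\psi(f)$. If in addition this sequence is constant, non-decreasing or non-increasing, then the IIM $\mathit{MinFin}_\psi$-, $\mathit{MinIncEx}_\psi$- or $\mathit{MinDecEx}_\psi$-infers $f$, respectively.

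**Definition 4.** An ELM $M$ *$\mathit{MinSuper}_\psi$-infers* $f$ (cf. [7]) if
$$\min\nolimits_\psi(f)\in\mathrm{Left}(M,f)\subseteq\mathrm{Progs}_\psi(f).$$
For $k\ge1$, it *$\mathit{MinSuper}^k_\psi$-infers* $f$ if moreover $|\mathrm{Left}(M,f)|\le k$.

Each name also denotes the collection of classes $\mathcal C\subseteq\mathcal R$ whose members are all inferred by one machine. The type $\mathit{MinAll}_\psi$ of [7] is $\mathit{MinSuper}^1_\psi$. We call $\mathit{MinSuper}$ and the $\mathit{MinSuper}^k$ the *erasing types*.

**Proposition 2** (cf. [7, Propositions 9 and 10]). *For every numbering $\psi$,*
$$\mathit{MinFin}_\psi\subseteq\mathit{MinSuper}^1_\psi\subseteq\mathit{MinSuper}^2_\psi\subseteq\cdots\subseteq\mathit{MinSuper}_\psi\subseteq\mathit{MinIncEx}_\psi\subseteq\mathit{MinEx}_\psi$$
*and $\mathit{MinFin}_\psi\subseteq\mathit{MinDecEx}_\psi\subseteq\mathit{MinEx}_\psi$.*

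Indeed, a single guess is turned into an erasing strategy by erasing everything else. An erasing strategy is turned into increasing guesses by naming the least number not yet erased.

### 4.2. Kolmogorov numberings as hypothesis spaces

Here is our main result.

**Theorem 3.** *Let $\psi$ have the Kolmogorov property and let $k\ge1$. There is a class $\mathcal C$ of functions of finite support such that*

(1) *$\mathcal C\in\mathit{MinSuper}^{k+1}_\psi$, and $\mathcal C$ is the union of two classes in $\mathit{MinFin}_\psi$;*

(2) *for every ELM $M$ there is $f\in\mathcal C$ with $\min_\psi(f)\notin\mathrm{Left}(M,f)$ or $|\mathrm{Left}(M,f)\cap\mathrm{Progs}_\psi(f)|>k$.*

Assertion (2) applies even to learners that leave arbitrarily many incorrect programs.

The proof has two parts. First we show that a machine which always spares the minimal program must sometimes spare $k$ further correct programs, all within a pool of bounded size. Then we derive finitely many classes from this bound and show that one of them works. The bound on the pool comes from a counting argument of Freivalds [3], which is also used in [7].

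**Lemma 1.** *Let $\psi$ have the Kolmogorov property and let $k\ge1$. There are $a\in\mathbb N$ and $b,u\in\mathcal R$ such that the sets*
$$A(x)=\{j<b(x)\mid\psi_j(0)=x\}$$
*have the following property. For every $e$ there is a function $g$ of finite support such that, with $x=g(0)$,*

(i) *$u(x)=e$, $|A(x)|\le a$ and $\min_\psi(g)\in A(x)$;*

(ii) *if $\min_\psi(g)\in\mathrm{Left}(M_e,g)$, then $|A(x)\cap\mathrm{Left}(M_e,g)\cap\mathrm{Progs}_\psi(g)|\ge k+1$.*

**Proof.** We construct a numbering $\tau$. Its constant with respect to $\psi$ is not known in advance, so the construction tries every value $c\ge1$. For a given $c$, define
$$d_0=1,\quad d_1=2,\quad a_l=(k+1)\,c\,d_{l+1}\ \ (l\le k),\quad d_{l+2}=d_{l+1}+a_l+1\ \ (l<k).$$
Go effectively through all pairs $(c,e)$. Assign to each an interval $[N,d_{k+1}N)$ of $\tau$-programs, with $N\ge1$, that lies above all intervals assigned before.

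Fix $(c,e)$ and its $N$. For $l\le k$, the programs in $[d_lN,d_{l+1}N)$ have *level* $l$. The numbers $x\in[N,2N)$ are the *labels* of $(c,e)$. Distribute each level evenly among the labels. Then each label owns one program of level $0$ and, for $1\le l\le k$, exactly $a_{l-1}+1$ programs of level $l$. Put
$$b_{-1}=0,\qquad b_l=c\,d_{l+1}N,\qquad B_l=[b_{l-1},b_l)\qquad(0\le l\le k).$$
For each label $x$ let $b(x)=b_k$ and $u(x)=e$. On numbers that are not labels of any pair, let $b$ and $u$ be $0$.

*Definition of the programs owned by $x$.* We maintain a *target* $g$ of finite support, lengths $1\le n_0\le\dots\le n_{k-1}<n_k=\infty$, and one *active* program $p_l$ of each level $l$. At any time, $\tau_{p_l}$ has been defined exactly on the arguments below $n_l$, and it agrees with $g$ there. In particular, $\tau_{p_k}=g$. Initially $g=x0^\infty$ and $n_0=\dots=n_{k-1}=1$.

*Stage $s$.*

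1. Suppose there are $l<k$ and $j\in B_l$ with $g[n_l+1]\subseteq\psi_{j,s}$. The least such $j$ *causes a switch*: replace $g$ by $g[n_l]\,(g(n_l)+1)\,0^\infty$. Keep all lengths, and keep $p_0,\dots,p_l$. Replace $p_{l+1},\dots,p_k$ by unused programs of the same levels owned by $x$, and define these on the new target up to the respective lengths. If some level has no unused program, stop the construction for $x$ forever.
2. If no switch occurred, do the following for $l=k-1,\dots,0$. If $n_l<n_{l+1}$ and some $j\in B_{l+1}\cap\mathrm{Left}(M_e,g[s])$ satisfies $g[n_l+1]\subseteq\psi_{j,s}$, then set $\tau_{p_l}(n_l)=g(n_l)$ and increase $n_l$ by one.

*End of stage $s$.*

A switch caused by $j\in B_l$ does not alter the target below $n_l$, so $p_0,\dots,p_l$ still agree with it. Values never assigned remain undefined. The graph of $\tau$ is r.e., and hence $\tau$ is a numbering.

Now choose $c$ with $\min_\psi(\tau_p)<c(p+1)$ for all $p$, and let $a$ be the corresponding $a_k$. Given $e$, consider the pair $(c,e)$. For its programs,
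$$\min\nolimits_\psi(\tau_p)<b_l\quad\text{whenever $p$ has level $l$.}\tag{$*$}$$
For fixed $l$, the sets $A_l(x)=\{j<b_l\mid\psi_j(0)=x\}$ are pairwise disjoint. So fewer than $b_l/a_l=N/(k+1)$ labels satisfy $|A_l(x)|>a_l$. Hence some label $x$ satisfies $|A_l(x)|\le a_l$ for all $l\le k$. We examine the construction for this $x$.

*Claim A. There are only finitely many switches, and the construction never stops.*

Suppose that $j\in B_l$ causes a switch when the target is $g$ and $n_l=n$. Every switch increases the target lexicographically. So every later target $g'$ has $g'[n+1]$ lexicographically greater than $g[n+1]=\psi_j[n+1]$. Since $n_l$ never decreases, $j$ causes no second switch. Moreover, all targets begin with $x$, so $j\in A_l(x)$.

The program of level $0$ is never replaced. The program of a level $l\ge1$ is replaced only at switches caused by members of $A_{l-1}(x)$, hence at most $a_{l-1}$ times. This proves Claim A.

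From now on, $g$ and $p_0,\dots,p_k$ denote the final target and the final active programs. Put $m=\min_\psi(g)$. Since $\tau_{p_k}=g$, assertion (i) follows from $(*)$. To prove (ii), assume $m\in\mathrm{Left}(M_e,g)$.

*Claim B. For every $l<k$, the length $n_l$ tends to infinity.*

Otherwise, let $l<k$ be largest such that $n_l$ has a finite limit. Then $n_0,\dots,n_l$ all have finite limits. A program for $g$ in $B_0\cup\dots\cup B_l$ would eventually bring about another switch. Therefore $m\ge b_l$.

By the choice of $l$ we have $\tau_{p_{l+1}}=g$, so $m<b_{l+1}$ by $(*)$. Thus $m\in B_{l+1}$. At all large stages, $n_l<n_{l+1}$ holds and $j=m$ passes the test in step 2. Hence $n_l$ increases again. This contradiction proves Claim B.

By Claim B, $\tau_{p_0}=g$, and so $m\in B_0$ by $(*)$. For each $l<k$, some fixed $j$ in the finite set $B_{l+1}$ witnesses infinitely many increases of $n_l$. This $j$ computes $g$. It also lies in $\mathrm{Left}(M_e,g[s])$ for infinitely many $s$, and hence in $\mathrm{Left}(M_e,g)$. So each of the disjoint sets $B_0,\dots,B_k$ contains an unerased program for $g$, and (ii) follows. □

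**Proof of Theorem 3.** Take $a,b,u$ from Lemma 1. Enumerate $A(x)$ without repetitions, uniformly in $x$, as $j_1(x),j_2(x),\dots$. Let $S$ range over the finitely many subsets of $\{1,\dots,a\}$ with $k+1$ elements. Put $J_S(x)=\{j_r(x)\mid r\in S\}$ if all these numbers exist, and leave $J_S(x)$ undefined otherwise.

***ELM $E_S$.*** On input $f$, let $x=f(0)$ and wait until $J_S(x)$ is found. Erase all numbers outside $J_S(x)$, and in parallel run $M_{u(x)}$ on $f$. If that machine ever outputs a member of $J_S(x)$, let $j$ be the first such output, and erase all of $J_S(x)\setminus\{j\}$ as well.

Let $\mathcal C_S$ consist of all $f$ of finite support such that $J_S(f(0))$ is defined and $E_S$ $\mathit{MinSuper}_\psi$-infers $f$. Then $\mathcal C_S\in\mathit{MinSuper}^{k+1}_\psi$.

For $f\in\mathcal C_S$ and $x=f(0)$, the minimal program of $f$ is either $\min J_S(x)$ or the first member of $J_S(x)$ that $M_{u(x)}$ outputs on $f$. Each of these two rules defines an IIM that makes a single guess. Hence every $\mathcal C_S$ satisfies (1).

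Suppose that no $\mathcal C_S$ satisfies (2). Then for each $S$ there is an ELM $F_S$ that, on every $f\in\mathcal C_S$, spares $\min_\psi(f)$ and leaves at most $k$ programs for $f$. We combine these finitely many machines.

***ELM $M$.*** On input $f$, enumerate $A(f(0))$ and run all the $F_S$ on $f$. At each step, look for a pair $(S,j)$ such that

- $J_S(f(0))$ has been found and contains $j$,
- $F_S$ has output $j$, and
- $M$ has not yet output any member of $J_S(f(0))$.

If such pairs exist, take the least one and output $j$ *on behalf of* $S$.

Let $M_e$ simulate $M$. Take $g$ and $x$ for this $e$ from Lemma 1, and put $m=\min_\psi(g)$. Recall that $u(x)=e$.

*Case 1: $M$ outputs $m$ on $g$*, say on behalf of $S$. Then $m$ is the first member of $J_S(x)$ that $M_{u(x)}$ outputs on $g$. So $\mathrm{Left}(E_S,g)=\{m\}$, and $g\in\mathcal C_S$. But $F_S$ erases $m$ on $g$, a contradiction.

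*Case 2: $m\in\mathrm{Left}(M,g)$.* By (i) and (ii), there is $S$ with
$$m\in J_S(x)\subseteq\mathrm{Left}(M,g)\cap\mathrm{Progs}_\psi(g).$$
Then $\mathrm{Left}(E_S,g)=J_S(x)$, so again $g\in\mathcal C_S$. Hence $F_S$ erases one of the $k+1$ correct programs in $J_S(x)$. From some step on, $S$ is therefore eligible in the definition of $M$. Since $M$ acts at most once on behalf of each set, it eventually outputs a member of $J_S(x)$. This contradicts $J_S(x)\subseteq\mathrm{Left}(M,g)$.

Thus some $\mathcal C_S$ satisfies both (1) and (2). □

**Corollary 4.** *For every numbering $\psi$ with the Kolmogorov property and every $k\ge1$,*
$$\mathit{MinSuper}^k_\psi\subset\mathit{MinSuper}^{k+1}_\psi .$$
*In particular, $\mathit{MinAll}_\psi\subset\mathit{MinSuper}_\psi$ for every Kolmogorov numbering $\psi$.*

### 4.3. The top of the hierarchy

We next ask whether the union of the finite levels is all of $\mathit{MinSuper}_\psi$. Both answers occur. We begin with an observation on the finite levels.

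**Proposition 3.** *For every numbering $\psi$, each class in $\mathit{MinSuper}^k_\psi$ is the union of $k$ classes in $\mathit{MinAll}_\psi$.*

**Proof.** Let $M$ infer the class. Keep tokens $1,\dots,k$ on the $k$ least numbers not yet erased by $M$, and move a token only when its number is erased. The $r$th new ELM erases whatever $M$ erases, and also every number that receives a token other than $r$.

For $f$ in the class, every member of $\mathrm{Left}(M,f)$ eventually receives a token of its own and keeps it. If $\min_\psi(f)$ receives token $r$, then the $r$th ELM leaves exactly this number. □

**Theorem 5.** *There is a Kolmogorov numbering $\psi$ with $\mathit{MinSuper}_\psi=\bigcup_{k\ge1}\mathit{MinSuper}^k_\psi$. Consequently, every class in $\mathit{MinSuper}_\psi$ is a finite union of classes in $\mathit{MinAll}_\psi$.*

**Proof.** We give each program two copies, of which one may be frozen. Stephan used this device for a different purpose (cf. [10, Proposition 3]).

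Call $3i$ and $3i+1$ the *twins* of $i$. For a finite sequence $\sigma$, define $q_t(\sigma)$ by recursion on $t$. A twin of $i$ is *$t$-eligible* at $\sigma$ if it lies in $\mathrm{Left}(M_t,\sigma)$, $i\ge t$, and none of $q_0(\sigma),\dots,q_{t-1}(\sigma)$ is a twin of $i$. Let $q_t(\sigma)$ be the least $t$-eligible twin.

A twin is *blocked* at $\sigma$ if it equals some $q_t(\sigma)$. This is decidable, because only $t\le i$ matters for the twins of $i$. At most one twin of $i$ is blocked at $\sigma$.

Let $\psi_{3i+2}=\varphi_i$, so that $\psi$ is a Kolmogorov numbering. For a twin $j$ of $i$, let $\psi_j(x)=\varphi_i(x)$ if there is $s>x$ such that $\varphi_i[s]$ is defined and $j$ is not blocked at $\varphi_i[s]$. Otherwise $\psi_j(x)$ is undefined. If $\varphi_i$ is total, then one twin of $i$ is unblocked infinitely often and computes $\varphi_i$. So the minimal program of every $f\in\mathcal R$ is a twin.

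Fix $f\in\mathcal R$. We show by induction on $t$ that $q_t(f[s])$ converges or tends to infinity as $s\to\infty$. By the induction hypothesis, and because erasing is irrevocable, each twin is $t$-eligible at $f[s]$ either for almost all $s$ or for only finitely many $s$. If twins of the first kind exist, then $q_t(f[s])$ converges to the least of them. Otherwise it tends to infinity.

Now suppose that $M_t$ $\mathit{MinSuper}_\psi$-infers $f$, and that $q_t(f[s])$ converges to a twin $j$ of $i$. Then $j\in\mathrm{Left}(M_t,f)$, so $\psi_j=f$, and hence $\varphi_i=f$. But $j$ is blocked at almost all $f[s]$, so $\psi_j$ has finite domain. This is a contradiction.

Hence no twin is $t$-eligible for almost all $s$. So if a twin of $i$ lies in $\mathrm{Left}(M_t,f)$, then $i<t$, or one of $q_0(f[s]),\dots,q_{t-1}(f[s])$ converges to a twin of $i$. Thus $M_t$ leaves at most $4t$ twins. If we additionally erase all numbers $3i+2$, then the minimal program is spared and at most $4t$ programs remain. This bound is independent of $f$.

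The last assertion follows from Proposition 3. □

The proofs of Theorems 31 and 33 in [7] produce classes of which no infinite subclass is learnable under the competing criterion. By Theorem 5, no such strengthening of Corollary 4 holds in all Kolmogorov numberings.

**Theorem 6.** *There are a Kolmogorov numbering $\psi$ and $\mathcal C\in\mathit{MinSuper}_\psi$ such that every ELM that $\mathit{MinSuper}_\psi$-infers $\mathcal C$ leaves infinitely many programs on some $f\in\mathcal C$.*

**Proof.** As in [7, Theorem 35], we reserve most programs for total functions. Call $j$ *reserved* if $j\not\equiv2\pmod 3$. Let $\psi_{3i+2}=\varphi_i$ and $\psi_0=\mathit{ZERO}$. For a reserved $j\ge1$, find $n=\langle e,y\rangle$ with $n!\le j<(n+1)!$, and put
$$\psi_j(x)=\begin{cases}0&\text{if } j\in\mathrm{Left}(M_e,0^x),\\ j&\text{otherwise.}\end{cases}$$
Let $\mathcal C$ consist of the functions whose minimal program is reserved. It contains $\mathit{ZERO}$. All reserved programs are total, so $\mathcal C$ is inferred by erasing the unreserved programs and the reserved programs that disagree with the input.

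Suppose that $M_e$ infers $\mathcal C$ and that $\mathrm{Left}(M_e,\mathit{ZERO})$ is finite. Take a large $n=\langle e,y\rangle$. Each of the $2n\cdot n!/3$ reserved $j\in[n!,(n+1)!)$ computes a function $0^xj^\infty$, where $M_e$ has erased $j$ on $0^x$. No other reserved program computes this function. There are only $(n+1)!/3<2n\cdot n!/3$ unreserved programs below $(n+1)!$. So one of these $j$ is minimal. Then $\psi_j\in\mathcal C$, but $M_e$ erases $j$ on $\psi_j$, a contradiction. □

### 4.4. Characterizing the separations with a common witness

We now determine when one class separates two types in all Kolmogorov numberings. Assertion (1) below includes Theorem 24 of [7].

**Theorem 7.** *Let $\mathit{Lt}$ and $\mathit{Lt}'$ be types from Definitions 3 and 4 such that $\mathit{Lt}\subseteq\mathit{Lt}'$ is not given by the chains in Proposition 2.*

(1) *$\mathit{Lt}_\psi\setminus\mathit{Lt}'_\psi\neq\emptyset$ for every $\psi$ with the Kolmogorov property.*

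(2) *There is a class lying in $\mathit{Lt}_\psi\setminus\mathit{Lt}'_\psi$ for all Kolmogorov numberings $\psi$ iff $\mathit{Lt}$ and $\mathit{Lt}'$ are not both erasing types.*

This will follow from Theorem 3 and the next two theorems. The first shows that the class in Theorem 3 has to depend on $\psi$.

**Theorem 8.** *If $\mathcal C\in\mathit{MinSuper}_\psi$ for all Kolmogorov numberings $\psi$, then $\mathcal C\in\mathit{MinAll}_\psi$ for all Kolmogorov numberings $\psi$.*

**Proof.** Fix a Kolmogorov numbering $\psi$, and let $M$ $\mathit{MinSuper}_\psi$-infer $\mathcal C$. Put $\psi'_{2j+1}=\psi_j$. Put $\psi'_{2j}=\psi_j$ if there is $n$ such that $\psi_j[n]$ is defined and $\mathrm{Left}(M,\psi_j[n])$ contains no number below $j$. Otherwise let $\psi'_{2j}$ be nowhere defined. Then $\psi'$ is a Kolmogorov numbering, so some $M'$ $\mathit{MinSuper}_{\psi'}$-infers $\mathcal C$.

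Let $f\in\mathcal C$ and $m=\min_\psi(f)$. On $f$, the machine $M$ erases all numbers below $m$ and never erases $m$. Hence $2m=\min_{\psi'}(f)$, and $2m$ is the only even $\psi'$-program for $f$. The ELM that erases $j$ when $M'$ erases $2j$ therefore leaves exactly $m$. □

**Theorem 9.** *There are infinite classes $\mathcal C_{\rm all}$, $\mathcal C_{\rm inc}$ and $\mathcal C_{\rm dec}$ such that, for every $\psi$ with the Kolmogorov property and every computably bounded $\eta$,*

(1) *$\mathcal C_{\rm all}\in\mathit{MinAll}_\psi\setminus\mathit{MinDecEx}_\eta$;*

(2) *$\mathcal C_{\rm inc}\in\mathit{MinIncEx}_\psi$, and no infinite subclass of $\mathcal C_{\rm inc}$ is in $\mathit{MinSuper}_\eta$;*

(3) *$\mathcal C_{\rm dec}\in\mathit{MinDecEx}_\psi$, and no infinite subclass of $\mathcal C_{\rm dec}$ is in $\mathit{MinIncEx}_\eta$.*

A common witness as in (1) is announced without proof after Theorem 37 of [7], and we include it for completeness. Assertions (2) and (3) strengthen Theorems 33, 31 and 38 of [7]. Their negative parts hold in particular in all Gödel numberings.

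We need a selection lemma. It applies the counting argument of Freivalds [3] to all numberings at once, in the spirit of Jain [6]. Put
$$K_m=4^{4^m},\qquad I_m=[K_m,2K_m),\qquad Z_m=[\sqrt{K_m},K_m^2).$$
We call the $I_m$ *blocks*. The $Z_m$ are consecutive disjoint intervals. For a finite sequence $\sigma$ and $p\in I_m$, let
$$P_{\psi,c}(\sigma p)=\{j\in Z_m\mid j<2cK_m,\ \sigma p\subseteq\psi_j\}.$$
Let $G_{\psi,c,r}(\sigma p)$ be the $r$th element, if any, in a uniform enumeration of this set without repetitions. For fixed $\psi,c,r$, the function $G_{\psi,c,r}$ is partial recursive.

**Lemma 2.** *Let $\tau$ be a numbering and let $m_n\to\infty$. For each $n$, let $\sigma_n$ be a finite sequence and let $U_n\subseteq I_{m_n}$ satisfy $|U_n|\ge K_{m_n}/2$ and $\tau_p=\sigma_np0^\infty$ for all $p\in U_n$. Then there are an infinite set $Y$ and numbers $p_n\in U_n$ with the following property. For every $\psi$ with the Kolmogorov property there are $c,r$ such that*
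$$G_{\psi,c,r}(\sigma_np_n)=\min\nolimits_\psi(\tau_{p_n})\quad\text{for almost all } n\in Y.$$

**Proof.** List all numberings with the Kolmogorov property as $\psi^0,\psi^1,\dots$; the list need not be effective. Choose $c_i$ with $\min_{\psi^i}(\tau_p)<c_i(p+1)$ for all $p$.

Fix $n$ and put $K=K_{m_n}$. Call $i$ *relevant* for $n$ if $2^{i+4}\le\sqrt K$ and $2c_i\le K$. Call $p\in U_n$ *bad* for $i$ if
$$\min\nolimits_{\psi^i}(\tau_p)<\sqrt K\qquad\text{or}\qquad|P_{\psi^i,c_i}(\sigma_np)|>2^{i+5}c_i .$$
The functions $\tau_p$ with $p\in U_n$ are distinct, and the sets $P_{\psi^i,c_i}(\sigma_np)$ are disjoint subsets of $[0,2c_iK)$. So at most $\sqrt K+K/2^{i+4}\le K/2^{i+3}$ numbers are bad for a relevant $i$. Summing over $i$ gives at most $K/4$. Hence we can choose $p_n\in U_n$ that is bad for no relevant $i$.

For relevant $i$, the number $\min_{\psi^i}(\tau_{p_n})$ lies in $[\sqrt K,2c_iK)$ and hence in $P_{\psi^i,c_i}(\sigma_np_n)$. It occurs there at a position $r_i(n)\le2^{i+5}c_i$. Each $i$ is relevant for almost all $n$. So there are infinite sets $Y_0\supseteq Y_1\supseteq\cdots$ such that $r_i$ is defined and constant on $Y_i$. Take $Y=\{y_0<y_1<\cdots\}$ with $y_i\in Y_i$. □

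**Proof of Theorem 9.** (1) Let $\tau_p=0^np0^\infty$ for $p\in I_n$, and leave the other programs undefined. Apply Lemma 2 with $\sigma_n=0^n$, $m_n=n$ and $U_n=I_n$. Put $\mathcal C_{\rm all}=\{\mathit{ZERO}\}\cup\{\tau_{p_n}\mid n\in Y\}$.

Given $\psi$, take $c,r,n_0$ such that the equation of Lemma 2 holds for all $n\in Y$ with $n\ge n_0$. The ELM first reads $f[n_0]$. If this is not $0^{n_0}$, it identifies one of finitely many members of the class, which are handled by a table. Otherwise, for every $n$ with $f[n]=0^n$, the ELM erases all numbers below $\sqrt{K_n}$ except $\min_\psi(\mathit{ZERO})$. If it finds $f[n+1]=0^np$ with $p\ne0$, it erases everything except $G_{\psi,c,r}(0^np)$. This number is at least $\sqrt{K_n}$ and so has not been erased. Thus $\mathcal C_{\rm all}\in\mathit{MinAll}_\psi$.

A $\mathit{MinDecEx}_\eta$-learner for $\mathcal C_{\rm all}$ would guess some $j$ on some $0^n$. Then infinitely many functions would have minimal programs at most $j$, which is impossible.

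(2), (3) In each case we build a numbering $\tau$ in rounds, following the pattern of Theorems 31 and 33 of [7]. A *task* $t$ codes a number $n$, machine indices $e_0,\dots,e_{n-1}$, programs for numberings $\eta^0,\dots,\eta^{n-1}$, and a program for a partial recursive function $h$. The task owns the blocks $I_{\langle t,y\rangle}$, $y\in\mathbb N$. It first chooses $n+1$ of them, $T_0,\dots,T_n$, as follows.

- For (2), take its first $n+1$ blocks in increasing order. Compute $H=\max\{h(p)\mid p\in T_0\cup\dots\cup T_n\}$.
- For (3), choose $T_n,T_{n-1},\dots,T_0$ in turn, each above the previous one, such that $|T_l|\ge2nH_l$. Here $H_l=\max\{h(p)\mid p\in T_{l+1}\cup\dots\cup T_n\}$ and $H_n=0$.

If a needed value of $h$ is undefined, the task does nothing. Otherwise it sets $\rho_0=(t)$ and $D=\emptyset$ and starts round $0$.

*Round $l$.* Define $\tau_p=\rho_l\,p\,0^\infty$ for all $p\in T_l$. Search for $i\in[0,n)\setminus D$, $p\in T_l$ and $y>|\rho_l|$ such that $\tau_p[y]$ *defeats* $i$. If they are found, add $i$ to $D$, put $\rho_{l+1}=\tau_p[y]$ and start round $l+1$.

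Defeat is the following r.e. condition.

- For (2): every $j<H$ in $\mathrm{Left}(M_{e_i},\tau_p[y])$ satisfies $\tau_p[y+1]\subseteq\eta^i_j$.
- For (3): $M_{e_i}$ outputs a number $\ge H_l$ on an initial segment of $\tau_p[y]$.

Unused programs remain undefined. Every completed round enlarges $D$, so a task that starts has a last round $l\le n$.

With $\tau$ now fixed, list all pairs $(e_i,\eta^i)$ of a machine index and a computably bounded numbering. Again the list need not be effective. For each $n$, choose $h\in\mathcal R$ with $\min_{\eta^i}(\tau_p)<h(p)$ for all $i<n$ and all $p$. Let $t_n$ be a task coding these data, and let $l$ be its last round. Put $\sigma_n=\rho_l$, and define $m_n$ by $I_{m_n}=T_l$. The tasks $t_n$ are distinct, so $m_n\to\infty$.

Say that $i$ *succeeds* on $f$ if $M_{e_i}$ infers $f$, in the sense of $\mathit{MinSuper}_{\eta^i}$ for (2) and of $\mathit{MinIncEx}_{\eta^i}$ for (3). Let $U_n$ consist of those $p\in T_l$ such that no $i<n$ succeeds on $\tau_p$.

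*Claim.* $|U_n|\ge|T_l|/2$.

Let $p\in T_l$ and $i<n$, and let $D$ have its final value.

Consider (2). If $i\in D$, then $i$ was defeated by some $\tau_q[y]$ in an earlier round. We have $\tau_q[y]\subseteq\tau_p$ and $\tau_q(y)=0\ne\tau_p(y)$. So the program $\min_{\eta^i}(\tau_p)<H$ does not compute an extension of $\tau_q[y+1]$. It has therefore been erased on $\tau_q[y]$, and $i$ fails on $\tau_p$. If $i\notin D$ and $i$ succeeded on $\tau_p$, then for large $y$ all $j<H$ in $\mathrm{Left}(M_{e_i},\tau_p[y])$ would be correct. Then $\tau_p[y]$ would defeat $i$, and round $l$ would not be the last. Hence $U_n=T_l$.

Consider (3). If $i$ was defeated in a round $l'<l$, then on $\tau_p$ the machine $M_{e_i}$ outputs a number $\ge H_{l'}>\min_{\eta^i}(\tau_p)$. So $i$ fails on $\tau_p$. If $i\notin D$, then all outputs of $M_{e_i}$ on the functions of round $l$ are below $H_l$. So $i$ succeeds on at most $H_l$ of them. Thus $|T_l\setminus U_n|\le nH_l\le|T_l|/2$, and the claim is proved.

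Apply Lemma 2, and let $\mathcal C_{\rm inc}$, respectively $\mathcal C_{\rm dec}$, be $\{\tau_{p_n}\mid n\in Y\}$. This class is infinite because $\tau_{p_n}(0)=t_n$. No $i$ succeeds on a $\tau_{p_n}$ with $n>i$, which gives the negative assertions.

For the positive assertions, fix $\psi$ and take $c,r$ from Lemma 2. The finitely many exceptional functions are recognized by their value at $0$ and handled by a table. For any other $f$, on input $f[s]$ the IIM finds the last position $y$ with $1\le y<s$ and $f(y)\ne0$. It outputs $G_{\psi,c,r}(f[y+1])$ if $y$ exists and this value is found within $s$ steps. Otherwise it outputs "?".

On $f=\tau_{p_n}$, these guesses converge to $G_{\psi,c,r}(\sigma_np_n)=\min_\psi(f)$. The non-zero values of $f$ after position $0$ lie in $T_0,\dots,T_l$, one in each block and in this order. A value in $I_m$ gives rise to at most one guessed number, which lies in $Z_m$. The blocks increase in case (2) and decrease in case (3), so the guesses are monotone as required. □

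**Proof of Theorem 7.** If both types are erasing types, then (1) follows from Corollary 4, and Theorem 8 excludes a common witness.

Otherwise, Theorem 9 and Proposition 2 supply one class that works for all $\psi$ with the Kolmogorov property. Note that $\mathit{Lt}\ne\mathit{MinFin}$ and $\mathit{Lt}'\ne\mathit{MinEx}$.

- If $\mathit{Lt}\in\{\mathit{MinDecEx},\mathit{MinEx}\}$ and $\mathit{Lt}'\neq\mathit{MinDecEx}$, take $\mathcal C_{\rm dec}$.
- If $\mathit{Lt}\ne\mathit{MinDecEx}$ and $\mathit{Lt}'\in\{\mathit{MinFin},\mathit{MinDecEx}\}$, take $\mathcal C_{\rm all}$.
- In the only remaining case, $\mathit{Lt}=\mathit{MinIncEx}$ and $\mathit{Lt}'$ is an erasing type. Take $\mathcal C_{\rm inc}$. □

## 5. Conclusions

In every Kolmogorov numbering, each additional correct program that a learner may leave unerased increases its power. This proves and extends the conjecture of [7]. By Theorems 5 and 6, the step from the finite levels to $\mathit{MinSuper}$ depends on the numbering.

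The separations among the erasing types differ from the others in Theorem 7. They hold in every Kolmogorov numbering, yet no single class witnesses any of them in all Kolmogorov numberings. Every other separation has such a witness. For indexed families, Corollary 2 settles the position of *AAllInf* relative to conservative learning.

One question remains open. Theorem 35 of [7] gives a Kolmogorov numbering $\psi$ and a class in $\mathit{MinSuper}_\psi$ that lies in $\mathit{MinAll}_\eta$ for no Gödel numbering $\eta$. We do not know whether every Kolmogorov numbering $\psi$ admits such a class.
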